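# Privacy of the Unknown Input in Data-Driven Observer Design: An Exponential Threshold under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown-input observer (UIO) can be designed from a historical record that omits the unknown input. We determine, up to constants in the exponent, how well this input can be hidden from the designer. The record has length $T$, excitation level $\lambda$, and white Gaussian measurement noise of known variance $\sigma^2$. Let $S=\lambda^2/(\sigma^2\lambda+\sigma^4T)$ be large. We construct a message that is $\varepsilon$-differentially private, with $\varepsilon=e^{-cS}$, against replacing the entire record by any other record of the same system with that excitation level. If a UIO exists, the message yields, with high probability, a stable observer with error $O(S^{-1/2})$.

We prove converses in the worst case near any system that admits a UIO, has an unknown input, and does not output its full state. There, the order $S^{-1/2}$ is optimal even without privacy, and $\varepsilon\le e^{-c'S}$ forces an error bounded away from zero. In particular, perfect privacy is available for noiseless data but excludes accurate design at every positive Gaussian noise level.

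## I. Introduction

Unknown-input observers reconstruct the state of an LTI system without access to some of its inputs, denoted by $d$ [2]. Turan and Ferrari-Trecate [1] showed how to compute a UIO from a historical record of known inputs, outputs, and states. Disarò and Valcher [3] proved that a sufficiently rich record allows this whenever a model-based UIO exists. Extensions cover reduced-order observers [4] and descriptor systems [5].

One motivation in [1] is privacy. In its microgrid application, each unit gives its record to its neighbors but withholds the historical values of $d$, since load profiles disclose the habits of consumers [6]. Withholding is not enough, because a neighbor who knows the model can read $d$ off the state equation.

For noiseless data, a simple remedy is to send only the column space of the data matrix, which does not depend on the experiment. For noisy data, which [1] leaves to future work, this space must be estimated, and the law of the estimation error depends on $d$. We ask how much about $d$ must then be revealed.

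Differential privacy [7] provides the language for this question. Its applications to filtering and control [8], [9] protect bounded changes of a signal by adding noise whose scale grows like $1/\varepsilon$. Private subspace learning [10] protects one data point among many, with a sample size that also grows like $1/\varepsilon$. These guarantees do not cover the replacement of a whole trajectory, and they become vacuous for exponentially small $\varepsilon$. To our knowledge, no earlier work bounds the disclosure needed for observer design.

In this paper, we show that the answer is governed by

$$S\triangleq\frac{\lambda^2}{\sigma^2(\lambda+\sigma^2T)}. \tag{1}$$

For a fixed excitation per sample, $\lambda=\mu T$, this quantity is proportional to $T$. Our results concern records with excitation level $\lambda$ and are as follows.

1. Under Gaussian noise of known variance and for large $S$, the privacy level $\varepsilon=e^{-cS}$ is compatible with observer error $O(S^{-1/2})$ whenever a UIO exists. No bound or stochastic model for $d$ is needed (Theorems 10 and 11).
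2. Near any system that admits a UIO, has an unknown input, and does not output its full state, both orders are optimal. No method attains error $o(S^{-1/2})$, and no method with $\varepsilon\le e^{-c'(1+S)}$ attains vanishing error (Theorems 13 and 14).
3. Near the same systems, if only an amplitude bound on the noise is known, the error must grow like $1/\varepsilon$ until it reaches a constant (Theorem 14).

Several ingredients come from statistics. Adding imaginary noise to remove the bias of an analytic statistic is due to Stefanski [11]; see also [12]. Lou, Bresler, and Pananjady [13] use signed kernels to convert one statistical model into another. The main step here is to show that our kernel is positive at a noise scale that does not grow with $\log(1/\varepsilon)$. The rate $S^{-1/2}$ is known for static subspace estimation without privacy [14]. Our converse builds on analyticity in a nuisance parameter [15] and on the degenerate points of errors-in-variables models [16].

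Section II states the problem, Section III constructs the message and the observer, and Section IV proves the lower bounds. Section V discusses DC microgrids (DCmGs), and Section VI concludes.

### Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The transpose $Z^\top$ involves no conjugation, even for complex $Z$. We write $w_{[t:t+1]}=\mathrm{col}(w_t,w_{t+1})$, and $\mathcal H_2(w)$ is the Hankel matrix with these columns. The total variation distance is $\mathrm{TV}(P,Q)=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

## II. Problem Formulation

Let $\mathcal G$ be the system

$$x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad y_t=Cx_t, \tag{2}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d_t\in\mathbb R^{m_d}$, and $y_t\in\mathbb R^p$. Throughout, $(A,[B\ E])$ is controllable, $(A,C)$ is observable, and $E$ has full column rank.

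Set $v_t\triangleq\mathrm{col}(u_t,y_t)$, $w_t\triangleq\mathrm{col}(v_t,x_t)$, and $q\triangleq2(m+p+n)$. The vectors $w_{[0:1]}$ generated by (2) form a subspace $\mathfrak B\subseteq\mathbb R^q$, which is parametrized linearly and bijectively by $(x_0,u_0,d_0,u_1)$. Let $\Pi$ be the orthogonal projector onto $\mathfrak B^\perp$.

The observers of [1] are recursions of the form

$$\hat x_{t+1}=\Psi_pv_t+F\hat x_t+\Psi_fv_{t+1}. \tag{3}$$

With $R\triangleq[-\Psi_p\ \ {-F}\ \ {-\Psi_f}\ \ I]$, the error $e=x-\hat x$ obeys

$$e_{t+1}=Fe_t+R(I-\Pi)w_{[t:t+1]}. \tag{4}$$

**Definition 1.** The recursion (3) is a *UIO* if $F$ is Schur stable and $R(I-\Pi)=0$.

By [3, Theorem 2], a UIO exists if and only if

$$\operatorname{rank}CE=m_d,\qquad \operatorname{rank}\begin{bmatrix}zI-A&-E\\C&0\end{bmatrix}=n+m_d\quad\text{for all }|z|\ge1. \tag{5}$$

To assess approximate designs, let $\mathcal O$ be any causal map from $v$ to $\hat x$, linear or not. We define $\mathrm{err}(\mathcal O,\mathcal G)$ as the supremum of $\sup_t\|x_t-\hat x_t\|$ over trajectories with $x_0=0$ and $\sup_t\|w_t\|\le1$. In this definition, (3) starts from $\hat x_0=0$, so a UIO has zero error.

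A *record* is a trajectory $\bar w=(\bar w_0,\dots,\bar w_{T-1})$ of $\mathcal G$, with $T\ge2$. Its Hankel matrix $H\triangleq\mathcal H_2(\bar w)$ is the matrix $\mathrm{col}(V_p,X_p,V_f,X_f)$ of [1]. The excitation assumption there ensures $\mathrm{range}(H)=\mathfrak B$. We use a quantitative version.

**Definition 2.** For $\lambda>0$, a record is *$\lambda$-exciting* if $HH^\top\succeq\lambda(I-\Pi)$.

**Assumption 3.** The owner of the system measures $\tilde w_t=\bar w_t+\eta_t$. The $\eta_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors, and $\sigma>0$ is known.

A *mechanism* is a randomized map from $\tilde w$ to a message, from which a remote designer computes an estimator. It may depend on the signal dimensions and on $T,\sigma,\lambda$, but not on the system matrices. Let $P_{\bar w}$ be the law of the message, which accounts for both the noise and the randomization.

**Definition 4.** A mechanism is *$\varepsilon$-private* if $P_{\bar w}(\mathcal A)\le e^\varepsilon P_{\bar w'}(\mathcal A)$ for every event $\mathcal A$ and any two $\lambda$-exciting records of the same system. Its *leakage on $\mathcal G$* is the supremum of $\mathrm{TV}(P_{\bar w},P_{\bar w'})$ over $\lambda$-exciting records of $\mathcal G$ that start from $x_0=0$ and have the same known input.

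An $\varepsilon$-private mechanism has leakage at most $1-e^{-\varepsilon}\le\varepsilon$. Our construction meets the stronger requirement, and our lower bounds assume only the weaker one.

**Remark 5.** Without noise, the message $I-HH^\dagger=\Pi$ is $0$-private and determines all UIOs.

**Remark 6.** Privacy must be restricted to exciting records. A record with $x_0=0$ and $d=0$ is common to all systems with the same $(A,B,C)$. Making it indistinguishable from the other records would therefore hide $E$ as well. Note also that Definition 4 protects the historical data, and not the signals later fed to the observer.

## III. Private Data-Driven UIO

We aim at a message distributed as $\Pi$ plus noise of a fixed law, although the owner does not know $\Pi$. Lemma 7 expresses $\Pi$ as a holomorphic function of the noiseless data. Lemma 8 introduces the target law, and Lemma 9 bounds the effect of the measurement noise. Theorems 10 and 11 then give the message and the observer. In this section, Assumption 3 holds, records are $\lambda$-exciting, and all constants are positive and depend only on $q$.

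We first make the noise in the two block rows of the Hankel matrix independent. The owner draws independent $\xi_t\sim\mathcal N(0,\sigma^2I)$ and forms

$$Y\triangleq\frac1{\sqrt2\,\sigma}\begin{bmatrix}\tilde w_0+\xi_0&\cdots&\tilde w_{T-2}+\xi_{T-2}\\ \tilde w_1-\xi_1&\cdots&\tilde w_{T-1}-\xi_{T-1}\end{bmatrix}. \tag{6}$$

The vectors $\eta_t+\xi_t$ and $\eta_t-\xi_t$ are independent. Hence $Y=M+G$, where $M=H/(\sqrt2\sigma)$ and $G$ is a standard Gaussian $q\times N$ matrix, $N\triangleq T-1$. With $\ell\triangleq\lambda/(2\sigma^2)$, definition (1) gives

$$\sqrt{2\ell+T}=2\ell/\sqrt S,\qquad \ell\ge S/2,\qquad \ell^2/N\ge S/4. \tag{7}$$

For $Z\in\mathbb C^{q\times N}$ and $W\in\mathbb C^{q\times q}$, define

$$\Gamma(Z)\triangleq I+ZZ^\top/\ell,\qquad\Gamma_0\triangleq\Gamma(M),\qquad|W|_0\triangleq\|\Gamma_0^{-1/2}W\Gamma_0^{-1/2}\|.$$

Let $\mathcal D$ be the open set of invertible $\Gamma\in\mathbb C^{q\times q}$ such that $\|\Gamma^{-1}-Q\|<1/8$ for some real symmetric $Q$ with spectrum in $[0,1/2]\cup\{1\}$. Put

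$$\Phi(\Gamma)\triangleq\frac1{2\pi i}\oint_{|z-1|=1/4}(zI-\Gamma^{-1})^{-1}\,dz\quad\text{for }\Gamma\in\mathcal D,$$

and $\Phi(\Gamma)\triangleq0$ otherwise. The map $\Phi$ does not depend on the system, and it sends real matrices to real matrices.

**Lemma 7.** The map $\Phi$ is holomorphic on $\mathcal D$, satisfies $\|\Phi\|\le2$ everywhere, and has $\Phi(\Gamma_0)=\Pi$. If $|W|_0,|W'|_0\le1/10$, then $\Gamma_0+W$ and $\Gamma_0+W'$ lie in $\mathcal D$, and

$$\|\Phi(\Gamma_0+W)-\Phi(\Gamma_0+W')\|\le20\,|W-W'|_0.$$

*Proof.* On the contour, $\|(zI-Q)^{-1}\|\le4$, so a Neumann series gives $\|(zI-\Gamma^{-1})^{-1}\|\le8$. This proves holomorphy and the bound $2$. By the resolvent identity,

$$\|\Phi(\Gamma)-\Phi(\Gamma')\|\le16\,\|\Gamma^{-1}-\Gamma'^{-1}\|\qquad\text{for }\Gamma,\Gamma'\in\mathcal D.$$

The matrix $\Gamma_0$ is the identity on $\mathfrak B^\perp$ and is at least $2I$ on $\mathfrak B$. Thus $Q=\Gamma_0^{-1}$ is admissible and $\Phi(\Gamma_0)=\Pi$. Since $\|\Gamma_0^{-1/2}\|\le1$, we have $\|(\Gamma_0+W)^{-1}-\Gamma_0^{-1}\|\le1/9$ and

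$$\|(\Gamma_0+W)^{-1}-(\Gamma_0+W')^{-1}\|\le(10/9)^2|W-W'|_0.$$

The remaining claims follow. ∎

Let $\phi$ be the standard normal density. The function $h(z)\triangleq\int\frac12e^{-|s|}\phi(z-s)\,ds$ is entire, and on the real line it is the density of the sum of independent Laplace and normal variables. For $\tau>0$, our target density on $\mathbb R^{q\times q}$ is

$$f(\theta)\triangleq\prod_{j,l}\tau^{-1}h(\theta_{jl}/\tau).$$

**Lemma 8.** Let $W\in\mathbb C^{q\times q}$ and $r=q^2\|W\|/\tau$. Then $\int f(\theta+W)\,d\theta=1$ and, for every real $\theta$,

$$|f(\theta+W)|\le2e^{r^2}f(\theta),\qquad|f(\theta+W)-f(\theta)|\le67\,r\,e^{r^2}f(\theta). \tag{8}$$

*Proof.* The integral equals one by Fubini's theorem, because $\int\phi(s+ib)\,ds=1$ for real $b$.

For real $s,a,b$, we have $|\phi(s+ib)|=e^{b^2/2}\phi(s)$. Also, a shift by $a$ changes the Laplace density by a factor of at most $e^{|a|}$. Hence $|h(s+a+ib)|\le e^{|a|+b^2/2}h(s)$. Taking products gives

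$$|f(\theta+W)|\le e^{r+r^2/2}f(\theta),$$

which implies the first bound.

For $W\neq0$, the entire function $z\mapsto f(\theta+zW)/f(\theta)-1$ vanishes at $0$. On the disc $|z|\le(r+1)/r$, its modulus is at most

$$2e^{(r+1)+(r+1)^2/2}\le2e^{7/2+r^2}\le67e^{r^2}.$$

Schwarz's lemma at $z=1$ gives the second bound. ∎

**Lemma 9.** Let $G,G'$ be independent standard Gaussian $q\times N$ matrices. Let $Z$ be a fixed real $q\times N$ matrix with $\|\Gamma_0^{-1/2}Z\|\le2\ell/\sqrt S$. For $0\le r\le1$, each of

$$\|\Gamma_0^{-1/2}ZG^\top\|,\qquad\|GG^\top-NI\|,\qquad\|GG'^\top\|$$

exceeds $\ell r$ with probability at most $c_1e^{-c_2Sr^2}$. The choice $Z=M$ is admissible.

*Proof.* The entries of the first matrix are centered Gaussians with variance at most $4\ell^2/S$.

Each entry of the other two is a sum of $N$ independent centered variables, whose sub-exponential norms are bounded by an absolute constant. By Bernstein's inequality [17, Theorem 2.8.1], such a sum exceeds $s$ in modulus with probability at most $2e^{-c\min\{s^2/N,\,s\}}$. Take $s=\ell r/q$, use (7), and apply a union bound over the entries.

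Finally, $MM^\top\preceq\ell\,\Gamma_0$ gives $\|\Gamma_0^{-1/2}M\|\le\sqrt\ell\le2\ell/\sqrt S$. ∎

We can now describe the mechanism. The owner forms $Y$ as in (6) and sets

$$k(\theta\mid Y)\triangleq\operatorname{Re}\,\mathbb E_{G'}\,f\big(\theta-\Phi(\Gamma(Y+iG'))\big), \tag{9}$$

where $G'$ is an independent standard Gaussian matrix. By Lemma 8, this function integrates to one in $\theta$. If it is nonnegative everywhere, the owner draws the message $\Theta$ from it. Otherwise, the owner draws $\Theta$ from $f$.

**Theorem 10 (Private message).** There are constants $K,S_0,c_0$, depending only on $q$, with the following property. Suppose that Assumption 3 holds, $S\ge S_0$, and $\tau=K/\sqrt S$. Then, for every system and every $\lambda$-exciting record, the density $p_{\bar w}$ of $\Theta$ satisfies

$$\left|\frac{p_{\bar w}(\theta)}{f(\theta-\Pi)}-1\right|\le\frac13e^{-c_0S}\qquad\text{for all }\theta. \tag{10}$$

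In particular, the mechanism is $\varepsilon$-private with $\varepsilon=e^{-c_0S}$.

*Proof.* **Step 1: the kernel is nearly unbiased.** Let $\zeta=G+iG'$, so that $Y+iG'=M+\zeta$. Consider the event

$$\Omega=\{2\|\Gamma_0^{-1/2}M\zeta^\top\|+\|\zeta\zeta^\top\|\le\ell/10\}.$$

We have

$$\zeta\zeta^\top=(GG^\top-NI)-(G'G'^\top-NI)+i(GG'^\top+G'G^\top).$$

Lemma 9 with $r=1/80$ therefore gives $\mathbb P(\Omega^c)\le c_3e^{-c_4S}$.

On $\Omega$, the expansion

$$\Gamma(M+z\zeta)=\Gamma_0+z(M\zeta^\top+\zeta M^\top)/\ell+z^2\zeta\zeta^\top/\ell$$

shows that $|\Gamma(M+z\zeta)-\Gamma_0|_0\le1/10$ for $|z|\le1$. By Lemma 7, the function $z\mapsto f(\theta-\Phi(\Gamma(M+z\zeta)))$ is holomorphic near the closed unit disc. Its mean over the unit circle is thus $f(\theta-\Pi)$.

Both $\Omega$ and the law of $\zeta$ are invariant under $\zeta\mapsto z\zeta$ for $|z|=1$. Averaging over these rotations yields

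$$\mathbb E\big[f(\theta-\Phi(\Gamma(M+\zeta)))\,\mathbf 1_\Omega\big]=f(\theta-\Pi)\,\mathbb P(\Omega). \tag{11}$$

**Step 2: the kernel is positive with overwhelming probability.** Write $\Gamma(Y+iG')=\Gamma_0+W_1+W_2$, where

$$\ell W_1=MG^\top+GM^\top+GG^\top-NI,\qquad \ell W_2=i(YG'^\top+G'Y^\top)-(G'G'^\top-NI).$$

The matrix $W_1$ is real and does not depend on $G'$. By Lemma 9, after adjusting $c_3$ and $c_4$, the event $\mathcal E=\{|W_1|_0\le1/20\}$ satisfies $\mathbb P(\mathcal E^c)\le c_3e^{-c_4S}$.

Fix $Y$ in $\mathcal E$. Then

$$YY^\top=\ell(\Gamma_0+W_1-I)+NI\preceq(2\ell+T)\Gamma_0.$$

By (7), Lemma 9 applies with $Z=Y$ and the Gaussian matrix $G'$.

Let $\hat\Pi=\Phi(\Gamma_0+W_1)$, which is real, and let $\Delta=\|\Phi(\Gamma_0+W_1+W_2)-\hat\Pi\|$. Lemma 7 gives $\Delta\le20|W_2|_0$ when $|W_2|_0\le1/20$, and $\Delta\le4$ always. Hence $\Delta\le\min\{4,\,80|W_2|_0\}$, and Lemma 9 yields

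$$\mathbb P_{G'}(\sqrt S\,\Delta>s)\le c_5e^{-c_6s^2}\qquad\text{for all }s\ge0. \tag{12}$$

Suppose that $q^4/K^2\le c_6/2$. The second bound in (8), applied at the real point $\theta-\hat\Pi$, gives

$$\left|\frac{k(\theta\mid Y)}{f(\theta-\hat\Pi)}-1\right|\le\frac{67q^2}{K}\,\mathbb E_{G'}\big[\sqrt S\,\Delta\,e^{c_6S\Delta^2/2}\big].$$

By (12), the expectation is bounded by a constant. For sufficiently large $K$, the right-hand side is therefore at most $1/2$. Thus $k(\cdot\mid Y)>0$ on $\mathcal E$.

**Step 3: the exceptional events are negligible.** For $\|W\|\le2$, the first bound in (8) gives

$$|f(\theta-W)|\le\Lambda f(\theta-\Pi),\qquad\Lambda\triangleq2e^{9q^4S/K^2}.$$

This covers the integrand in (9) and the fallback density $f$. Step 2 and (11), respectively, now imply

$$|p_{\bar w}(\theta)-\mathbb E\,k(\theta\mid Y)|\le2\Lambda\,\mathbb P(\mathcal E^c)f(\theta-\Pi),$$

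$$|\mathbb E\,k(\theta\mid Y)-f(\theta-\Pi)|\le2\Lambda\,\mathbb P(\Omega^c)f(\theta-\Pi).$$

The constants $c_3,c_4$ do not depend on $K$, so we may also require $9q^4/K^2\le c_4/2$. The left-hand side of (10) is then at most $8c_3e^{-c_4S/2}$. This proves (10) with $c_0=c_4/4$ and $S_0$ large.

Two records of the same system share $\Pi$. Privacy follows from $(1+s)/(1-s)\le e^{3s}$ for $0\le s\le1/3$. ∎

We next turn the message into an observer, by the standard device of minimizing a robust error bound. For Schur stable $F$, let $\gamma(F)\triangleq\sum_{j\ge0}\|F^j\|$. Fix $\alpha\in(0,1)$ and set $\rho\triangleq2q\tau\log(8q^2/\alpha)$. The designer chooses a recursion (3), with $F$ Schur stable, for which

$$\mathcal J(R)\triangleq\gamma(F)\big(\|R(I-\Theta)\|+\rho\|R\|\big)$$

is at most twice its infimum. Since $\mathcal J$ is continuous and $\mathcal J\ge\rho$, the designer can take the first such element of a fixed countable dense set.

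**Theorem 11 (Observer).** In the setting of Theorem 10, $\|\Theta-\Pi\|\le\rho$ with probability at least $1-\alpha$. Suppose that $\mathcal G$ admits a UIO, and let $\kappa$ be the infimum of $\gamma(F)\|R\|$ over its UIOs. On the same event, the chosen observer satisfies

$$\mathrm{err}(\mathcal O,\mathcal G)\le6\kappa\rho=\frac{12\,qK\kappa\log(8q^2/\alpha)}{\sqrt S}.$$

*Proof.* By a Chernoff bound with parameter $1/2$, a variable with density $h$ exceeds $s$ in modulus with probability at most $4e^{-s/2}$. Since $p_{\bar w}\le2f(\cdot-\Pi)$, we obtain

$$\mathbb P(\|\Theta-\Pi\|>q\tau s)\le8q^2e^{-s/2}.$$

This proves the first claim. On that event, every UIO $(R_\star,F_\star)$ satisfies $\|R_\star(I-\Theta)\|\le\rho\|R_\star\|$. Hence

$$\gamma(F)\|R(I-\Pi)\|\le\mathcal J(R)\le2\mathcal J(R_\star)\le4\rho\,\gamma(F_\star)\|R_\star\|.$$

The second claim follows from (4) and $\|w_{[t:t+1]}\|\le\sqrt2$. ∎

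## IV. Limits on Privacy and Accuracy

We now show that the orders above cannot be improved. Lemma 12 provides test records, Theorem 13 shows that a very private message cannot distinguish two systems, and Theorem 14 bounds the estimation error. Constants may now depend on the systems considered, but not on $T$, $\sigma$, $\lambda$, or the mechanism.

Write $\det(zI-A)=\sum_{j=0}^n\chi_jz^{n-j}$. The *pulse* of a scalar input channel is the trajectory on $t=0,\dots,n+2$ obtained from rest by applying $0,\chi_0,\dots,\chi_n,0$ to that channel. By the Cayley–Hamilton theorem, its first and last samples vanish.

Concatenate the pulses of all channels into a block of length $T_0\triangleq(m+m_d)(n+3)$. Write this block as $b^u+b^d$, where $b^u$ contains the known-input pulses and $b^d$ contains the unknown-input pulses. The vector $b^u$ does not depend on $E$, and $b^d$ is linear in $E$.

Let $T\ge T_0$ and $J\triangleq\lfloor T/T_0\rfloor$. For $a>0$, $z\in\mathbb R$, and signs $s\in\{\pm1\}^J$, let $\bar w(z,s)$ consist of the blocks

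$$a(b^u+zs_jb^d),\qquad j=1,\dots,J,$$

followed by zeros. These records start from rest and have the same known input.

**Lemma 12.** There is $g>0$, depending only on $\mathcal G$, such that $\bar w(z,s)$ is $\lambda$-exciting for $a=\sqrt{\lambda/(gJ)}$, all $z\ge1$, and all $s$. For this $a$,

$$J\min\{a^2/\sigma^2,\,a^4/\sigma^4\}\le c_7S. \tag{13}$$

*Proof.* Consider the parameters $(x_t,u_t,d_t,u_{t+1})$ along the pulses. At $t=0,1$, they span all vectors with zero state component. At $t=2,\dots,n+1$, the states of a pulse span the Krylov space of the corresponding column of $[B\ E]$. By controllability, the columns of $\mathcal H_2(b^u+b^d)$ span $\mathfrak B$.

Let $g$ be the smallest nonzero eigenvalue of $\mathcal H_2(b^u+b^d)\mathcal H_2(b^u+b^d)^\top$, or any smaller positive number. Every nonzero column of $\mathcal H_2(\bar w(z,s))$ lies within a single pulse. Hence $HH^\top\succeq a^2Jg(I-\Pi)$ for $z\ge1$.

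Inequality (13) follows from $J\ge T/(2T_0)$ and $\min\{\lambda/\sigma^2,\lambda^2/(\sigma^4T)\}\le2S$. ∎

**Theorem 13 (Unavoidable leakage).** Let $\mathcal G,\mathcal G'$ have the same dimensions, with $m_d\ge1$. Suppose that they share $(A,B,C)$, or that $m=0$. There is a constant $c'$ such that the following holds under Assumption 3, for all $T\ge T_0$ and $\sigma,\lambda>0$.

There exist $\lambda$-exciting records $\bar w$ of $\mathcal G$ and $\bar w'$ of $\mathcal G'$ such that every mechanism with leakage at most $e^{-c'(1+S)}$ on both systems satisfies

$$\mathrm{TV}(P_{\bar w},P_{\bar w'})\le\tfrac13e^{-S}.$$

If the leakage is zero, then $P_{\bar w}=P_{\bar w'}$.

*Proof.* Apply Lemma 12 with a common $g$. Let $\bar w,\bar w'$ be the records with $z=1$ and all signs positive. At $z=0$, the two systems have the same record. Denote the resulting message law by $P_0$, and the leakage bound by $\delta$.

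Fix an event $\mathcal A$ and define, for $\mathcal G$,

$$\psi(z)\triangleq2^{-J}\sum_sP_{\bar w(z,s)}(\mathcal A)-P_{\bar w}(\mathcal A).$$

Then $|\psi|\le\delta$ on $[1,2]$, while $\psi(0)=P_0(\mathcal A)-P_{\bar w}(\mathcal A)$. We bound $\psi(0)$ by extrapolation.

Put $\nu=a\|b^d\|/\sigma$. Relative to $z=0$, the sign-averaged law of the measurements has likelihood ratio

$$L_z=\prod_{j=1}^Je^{-z^2\nu^2/2}\cosh(z\nu X_j),$$

where the $X_j$ are independent standard normal variables under $z=0$. Thus

$$\psi(z)=\mathbb E_0\big[L_z\,\mathbb P(\mathcal A\mid\tilde w)\big]-P_{\bar w}(\mathcal A).$$

This expression is entire in $z$. For complex $z$, Gaussian integration gives $\mathbb E_0|L_z|^2=\cosh(|z|^2\nu^2)^J$. The Cauchy–Schwarz inequality, the bound $\log\cosh r\le\min\{r,r^2\}$, and (13) yield

$$|\psi(z)|\le2e^{c_8S}\qquad\text{for }|z|\le8.$$

Interpolate $\psi$ at the $k$ nodes $z_j=1+j/k$, $0\le j<k$. At $0$, the moduli of the Lagrange basis polynomials sum to at most

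$$\sum_{j=0}^{k-1}\frac{(2k)^{k-1}}{j!\,(k-1-j)!}=\frac{4^{k-1}k^k}{k!}\le11^k.$$

By Hermite's formula, the interpolation error at $0$ equals

$$\frac1{2\pi i}\oint_{|z|=8}\frac{\psi(z)}z\prod_{j=0}^{k-1}\frac{-z_j}{z-z_j}\,dz.$$

Each factor in the product has modulus at most $1/3$. Therefore

$$|\psi(0)|\le11^k\delta+2e^{c_8S}3^{-k}. \tag{14}$$

Take $k=\lceil(c_8+1)S\rceil+3$. The second term is at most $\frac2{27}e^{-S}$. If $\delta\le e^{-c'(1+S)}$ with $c'$ large enough, the first is at most $\frac1{12}e^{-S}$. Hence $\mathrm{TV}(P_{\bar w},P_0)\le\frac16e^{-S}$.

The same argument applies to $\mathcal G'$, and the triangle inequality proves the first claim. For $\delta=0$, let $k\to\infty$ in (14). ∎

To pass to estimation errors, fix a system $\mathcal G$ that admits a UIO and has $m_d\ge1$ and $\ker C\ne\{0\}$. Choose a unit vector $x_\star\in\ker C$. Let $\mathcal G_\beta$ be obtained by adding $\beta x_\star$ to the first column of $E$. Its unknown-input matrix $E_\beta$ satisfies $CE_\beta=CE$.

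For small $\beta_0>0$, all $\mathcal G_\beta$ with $0\le\beta\le\beta_0$ satisfy our standing assumptions and admit a UIO. Indeed, controllability is an open condition. The second matrix in (5) can lose rank only at eigenvalues of $(I-E_\beta(CE)^\dagger C)A$. These remain bounded, so (5) persists by compactness. We fix any such $\beta_0$.

We also consider *bounded noise*, meaning that $\eta$ is an unknown deterministic sequence with $\sup_t\|\eta_t\|\le\sigma$. In this case, leakage is the worst case over $\eta$, with the same $\eta$ added to both records in Definition 4.

**Theorem 14 (Error bounds).** For the family $\mathcal G_\beta$ above, there are constants $c,c'>0$ with the following property. Let $T\ge T_0$ and $\sigma,\lambda>0$, and consider any mechanism and any rule mapping its message to a causal estimator $\mathcal O$. In each case below, there are $\beta\in[0,\beta_0]$ and a $\lambda$-exciting record of $\mathcal G_\beta$ for which the stated bound holds with probability at least $1/3$.

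1. Under Assumption 3, with no privacy requirement,
$$\mathrm{err}(\mathcal O,\mathcal G_\beta)\ge c\min\{1,S^{-1/2}\}.$$
2. Under Assumption 3, if the leakage on each member of the family is at most $e^{-c'(1+S)}$,
$$\mathrm{err}(\mathcal O,\mathcal G_\beta)\ge c.$$
3. Under bounded noise, if the leakage on each member is at most $\delta\in(0,1/6]$, then, even for $\eta=0$,
$$\mathrm{err}(\mathcal O,\mathcal G_\beta)\ge c\min\Big\{1,\frac{\sigma\sqrt{T/\lambda}}\delta\Big\}.$$

*Proof.* We use Le Cam's two-point method. Scale the pulse of the first unknown input by a constant $c_9>0$, so that its samples have norm at most one for all $\beta\in[0,\beta_0]$. Along this trajectory, $v_0,v_1,v_2$ do not depend on $\beta$, whereas $x_2$ moves by $c_9\beta x_\star$. Thus $\hat x_2$ cannot be closer than $c_9\beta/2$ to the states of both $\mathcal G_0$ and $\mathcal G_\beta$.

Suppose that the message laws for these two systems are within $1/3$ in total variation. The two failure probabilities then sum to at least $2/3$. Hence one of the systems has error at least $c_9\beta/2$ with probability at least $1/3$. The same conclusion holds for laws averaged over records, by selecting the worst record.

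It remains to find a suitable $\beta$ in each case. By continuity, one $g$ in Lemma 12 serves the whole family. Write $b^d_\beta=b^d_0+\beta b^\star$.

*Case 1.* Take $z=1$ and uniformly random signs. After subtracting $ab^u$ and dividing by $\sigma$, the measured blocks are independent with law

$$Q_b=\tfrac12\mathcal N(b,I)+\tfrac12\mathcal N(-b,I),\qquad b=ab^d_\beta/\sigma.$$

For vectors $b,b'$ and $r=\max\{\|b\|,\|b'\|\}$, we claim that

$$\mathrm{KL}(Q_{b'}\|Q_b)\le c_{10}\min\{1,r^2\}\,\|b-b'\|^2.$$

For $r\ge1$, this follows from joint convexity of the Kullback–Leibler divergence. For $r\le1$, the density of $Q_b$ relative to $\mathcal N(0,I)$ is at least $e^{-1/2}$. Bounding KL by the $\chi^2$ divergence gives

$$\begin{aligned}\mathrm{KL}(Q_{b'}\|Q_b)&\le\sqrt e\,\big(\cosh\|b\|^2+\cosh\|b'\|^2-2\cosh(b^\top b')\big)\\&=\sqrt e\sum_{j\ge1}\frac{\|b^{\otimes2j}-b'^{\otimes2j}\|^2}{(2j)!}.\end{aligned}$$

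The claim follows from $\|b^{\otimes2j}-b'^{\otimes2j}\|\le2j\,r^{2j-1}\|b-b'\|$.

Summing over blocks and using (13), the divergence between the two measurement laws is at most $c_{11}\beta^2S$. By Pinsker's inequality, $\beta=\min\{\beta_0,c_{12}/\sqrt S\}$ gives total variation at most $1/3$ for small $c_{12}$. A mechanism cannot increase this distance.

*Case 2.* Apply Theorem 13 to $\mathcal G_0$ and $\mathcal G_{\beta_0}$.

*Case 3.* Take all signs positive and write the records as

$$\bar w^\beta(z)=\bar w^u+z(\bar w^d+\beta\bar w^\star).$$

The sequence $\eta=-2\omega\bar w^\star$ is an admissible noise for $0\le\omega\le\omega_0\triangleq\sigma/(2a\|b^\star\|)$. Moreover,

$$\bar w^\beta(2)=\bar w^{\beta+\omega}(2)+\eta,\qquad\bar w^{\beta-\omega}(1)=\bar w^{\beta+\omega}(1)+\eta.$$

Apply the leakage bound to $\mathcal G_\beta$ with zero noise, and then to $\mathcal G_{\beta+\omega}$ with noise $\eta$. The messages produced from the measurements $\bar w^\beta(1)$ and $\bar w^{\beta-\omega}(1)$ are within $2\delta$ in total variation.

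Now take $j=\lfloor1/(6\delta)\rfloor\ge1/(12\delta)$, $\beta=\min\{\beta_0/2,\,j\omega_0\}$, and $\omega=\beta/j$. A chain of $j$ such steps connects $\beta$ to $0$, uses only systems in the family, and accumulates total variation at most $1/3$. Since $\omega_0\ge c_{13}\sigma\sqrt{T/\lambda}$, the result follows. ∎

## V. Private Monitoring in DCmGs

The generation units in [1, Section IV] have three states, two unknown inputs, no known input, and $C=I$. We assume that their discretized models satisfy the standing assumptions of Section II. A neighbor who receives the raw record and knows the model recovers $\bar d_t=E^\dagger(\bar x_{t+1}-A\bar x_t)$, up to measurement noise.

Suppose that the unit sends $\Theta$ instead, under the hypotheses of Theorem 10. Any two load histories that give $\lambda$-exciting records then produce messages whose likelihood ratio is at most $\exp(e^{-c_0S})$.

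The message still supports attack detection. Online, the neighbor receives $y^c_t=y_t+\varphi_t$, where $\varphi_t$ is an attack, and computes

$$r_t=\Theta\,\mathrm{col}(y^c_t,y^c_t,y^c_{t+1},y^c_{t+1}).$$

Since $\Pi$ annihilates unattacked windows, Theorem 11 gives, with probability at least $1-\alpha$ and for all $t$,

$$\big\|r_t-\Pi\,\mathrm{col}(\varphi_t,\varphi_t,\varphi_{t+1},\varphi_{t+1})\big\|\le\sqrt2\,\rho\,\|y^c_{[t:t+1]}\|.$$

Thus the residual approximates that of an exact model with a gain error of order $S^{-1/2}$.

Theorem 14 does not apply here because $C=I$, but Theorem 13 does, since $m=0$. For any two fixed units, a message with leakage below $e^{-c'(1+S)}$ cannot reliably tell them apart on all $\lambda$-exciting records. This remains true if the unit also measures $d$ with independent $\mathcal N(0,\sigma^2I)$ noise, as one sees by appending $d$ to $b^d$ in the proof.

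## VI. Conclusions and Perspectives

For $\lambda$-exciting records and known Gaussian noise, the historical unknown input can be hidden to level $e^{-cS}$ while keeping the observer error of order $S^{-1/2}$. Near systems that admit a UIO and have an unknown input and an unmeasured state direction, this error order is optimal, and accurate design is impossible at level $e^{-c'(1+S)}$.

Our constants in the two exponents differ, and finding the sharp one remains open. We have not analyzed the computational cost of sampling from (9). Stochastic noise of unknown variance or non-Gaussian law, which lies between the two noise models studied here, is a further open case.
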